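# Optimal Task Allocation from Worker Reputation: An Exact Solution for Crowds of Weak Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a requester can do, over all one-shot task allocations, when reputation gives only the probability law of each worker's error rates. The laws and the workloads are arbitrary, and skills may depend on the task. Our main findings are: i) if every error probability is within $\delta/2$ of $1/2$, the largest achievable mutual information per task is the value of an explicit convex program, up to $O(\delta\ln(1/\delta))$; ii) for identical tasks, the least cost of error probability $\varepsilon$ is the value of a linear program, up to a factor that tends to one as $\varepsilon,\delta\to0$, uniformly over crowds and workloads; iii) a spatially coupled allocation attains both optima, the second with message-passing decisions; iv) reputation classes are complements, and hiring by any scalar ranking can lose a factor of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

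## I. Introduction

In a microtask-based crowd work system, a requester buys unreliable answers to many small questions and combines them into decisions. She must choose whom to hire, which tasks to give each worker, and how to decide. Reputation guides these choices, but it describes a worker only statistically.

Tarable, Nordio, Leonardi and Ajmone Marsan [1] formulated the allocation problem for workers grouped into reputation classes. To obtain a computable objective, they replaced each worker's error probability by her class average, and maximized the resulting mutual information greedily. They left the minimum-cost problem open.

The replacement ignores the fact that a worker's answers reveal her quality, to a degree that depends on how well her other tasks are solved. The true objective therefore depends on the whole allocation graph. This paper optimizes the true objective.

### A. Previous work

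Let $q$ be the mean of $(1-2p)^2$, where $p$ is a worker's error probability, and let $r$ be her load. Karger, Oh and Shah [2] showed that $O((q^{-1}+r^{-1}q^{-2})\ln(1/\varepsilon))$ answers per task suffice. They also showed that order $q^{-1}\ln(1/\varepsilon)$ is necessary for the worst crowd with that $q$. These bounds match only up to constants, and only for $r\gtrsim1/q$. Adaptive allocation with several task types is studied in [3].

Sharper results fix the allocation. The error exponent is known when everybody answers everything [4]. Message passing with priors [5], [1] is optimal on random regular graphs of large task degree [6]. Closest to this paper, Schmidt and Zdeborová [7] analyze weak workers on a dense random graph, using the replica formula of [8], and find a phase where message passing is suboptimal. I know of no earlier result that identifies the optimum over all allocations at a finite signal-to-noise ratio per task when skills are unknown.

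Several ideas used here are borrowed.

- The objective (4) below is a form of the replica-symmetric potential. Gaussian universality and an interpolation bound for the complete graph appear in [9], and block models in [10].
- The concavity of Gaussian mutual information is from [12], and was applied to replica formulas in [13].
- Channels are compared in the less-noisy order of [14].
- The achievability proof follows threshold saturation [15], [16] and its use for computing mutual information in [17].

### B. Our contribution

The main step is a converse that holds for every finite allocation graph, with an error that does not depend on the reputations, the loads or the number of tasks. Our findings are:

- for weak workers, the optimal mutual information is given by a convex program (Theorem 1);
- for weak workers and identical tasks, the minimum cost is given by a linear program, including its leading constant (Theorem 2);
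- for stronger workers, the convex program still controls the error probability up to constant factors (Theorem 3);
- for hiring, a reputation can be compressed to $O(\ln\ln(1/\varepsilon))$ numbers, but not to a rank (Section VI).

## II. System Assumptions

There are $T$ tasks, whose solutions $\tau_t$ are i.i.d. uniform on $\{\pm1\}$. Tasks come in finitely many known types, and type $j$ makes up a fraction $\nu_j>0$. Class $k$ contains $W_k$ workers, each accepting at most $r_k$ tasks.

A *job* $b$ consists of a class $k$ and a list of $n_b\le r_k$ *slots*, each marked with a task type. An *allocation* gives each hired worker a job of her class and fills her slots with distinct tasks of the marked types, before any answer is seen. Its *profile* is $\alpha=(\alpha_b)$, where $\alpha_bT$ workers hold job $b$.

A worker errs in slot $i$ with probability $p_i\le1/2$, and $\theta_i=1-2p_i$ is her *skill* there. The vector $\theta$ is random and unobserved. Its law, the *reputation*, is known and depends only on the job. Workers are independent of each other and of $\tau$.

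Given $\theta$, the answer to task $t$ in slot $i$ is $\tau_tz_i$, where the $z_i\in\{\pm1\}$ are independent with means $\theta_i$. The matrix of all answers is $A$. We assume

$$0\le\theta_i\le\delta<1,\qquad\text{and put}\qquad \rho=1-\delta^2 .$$

Workers are *weak* when $\delta$ is small.

**Remark 1.** A class can be the value of any noisy score, with $\theta$ distributed conditionally on that score. A worker's skills may be equal in all slots, depend on the task type, or drift from slot to slot.

**Remark 2.** No relation is assumed between $\delta$, the loads and the reputations. Converse bounds hold for every $T$. Achievability results let $T\to\infty$ with the other parameters fixed.

Logarithms are natural, and $H_b$ is the binary entropy.

## III. Problem Formulation

### A. Optimal allocation

The supply limits and the budget of $C$ answers in [1] define a polytope $\mathcal P$ of profiles:

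$$\sum_{b\text{ of class }k}\alpha_b\le W_k/T,\qquad \sum_b n_b\alpha_b\le C/T .$$

We describe each job by an *information curve*. Let the random set $R$ contain slot $i$ with probability $u_i$, independently over slots, and define

$$F_b(u)=\mathbb E\big[|R|\ln2-H(z_R)\big],\qquad J_b(x)=F_b(\mathbf 1)-F_b(\mathbf 1-x).\tag{1}$$

Here $x$ has one coordinate $x_j\in[0,1]$ per type, and each slot uses the coordinate of its type. Thus $J_b(x)$ is the information the worker supplies when each type-$j$ solution is unknown with probability $x_j$ and known otherwise. Put $J_\alpha=\sum_b\alpha_bJ_b$.

Let $g(v)=\ln2-H_b(\frac{1-v}2)$. Since $g''(v)=1/(1-v^2)$, we have $v^2/2\le g(v)\le v^2/(2\rho)$ for $|v|\le\delta$. Differentiating (1) gives

$$\partial_iF_b(u)=\mathbb E\,g(V_i),\qquad V_i=\mathbb E[\theta_i\mid R,\ z_{R\setminus\{i\}}].\tag{2}$$

Conditioning reduces entropy, so (2) is nondecreasing in $u$. Hence $F_b$ is convex along nonnegative directions, and $\nabla J_\alpha$ is nonnegative and nonincreasing.

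Tasks are described by one universal function. For a uniform sign $\tau$ observed as $\sqrt\gamma\,\tau+N$, with $N$ standard Gaussian, let $H_G(\gamma)$ be the conditional entropy and $\mathrm{mmse}(\gamma)$ the minimum mean square error. Let $\mathrm{snr}$ be the inverse function of $\mathrm{mmse}$. Since $H_G'=-\mathrm{mmse}/2$ [11], the function

$$\Psi(x)=\tfrac12\int_0^x\mathrm{snr}(u)\,du\quad\text{satisfies}\quad\Psi(\mathrm{mmse}(\gamma))=H_G(\gamma)+\tfrac\gamma2\,\mathrm{mmse}(\gamma).\tag{3}$$

It is increasing and concave, with $\Psi(1)=\ln2$. The bounds $2\,\mathbb P\{N>\sqrt\gamma\}\le\mathrm{mmse}(\gamma)\le e^{-\gamma/2}$ give

- $\Psi(x)\le x\ln(e/x)$ for all $x$;
- $\Psi(x)\sim x\ln(1/x)$ as $x\to0$;
- $H_G(\gamma)=e^{-(1+o(1))\gamma/2}$ as $\gamma\to\infty$.

Finally, define

$$\Delta(\alpha)=\max_{x}\Big[\sum_j\nu_j\Psi(x_j)-J_\alpha(x)\Big]\ \ge 0.\tag{4}$$

### B. Overall mutual information

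**Theorem 1.** *Let $0<\delta\le1/4$.*

*(a) Every allocation with profile $\alpha$ satisfies*

$$\tfrac1TH(\tau\mid A)\ge\Delta(\alpha)-\delta\big(4+\ln(1/\delta)\big).$$

*(b) For every $\alpha$, the allocation of Section IV has profile at most $\alpha$ and, for a large enough window, satisfies*

$$\limsup_{T\to\infty}\tfrac1TH(\tau\mid A)\le\Delta(\alpha)+3\delta^2 .$$

The proofs are in Appendices B and D. For large $T$, the optimum of the problem of [1], with the true mutual information as objective, is therefore

$$\max_{\text{allocations}}\ \tfrac1TI(A;\tau)=\ln2-\min_{\alpha\in\mathcal P}\Delta(\alpha)+O(\delta\ln(1/\delta)),$$

with an absolute implied constant. As a maximum of affine functions, $\Delta$ is convex. The search over graphs thus reduces to a convex program whose size does not depend on $T$.

### C. Average task error probability

Let $P_e$ be the error probability averaged over tasks.

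Consider first identical tasks, with each worker having the same skill in all her slots. Class $k$ has unlimited supply and price $c_k>0$ per answer. Let $G_k=J_b/r_k$, where $b$ is the full-load job of class $k$. Let $C^*(\varepsilon)$ be the infimum of the cost per task over all $T$, allocations and decision rules with $P_e\le\varepsilon$. Define

$$\mathcal L(\varepsilon)=\min_{\beta\ge0}\Big\{\sum_kc_k\beta_k:\ \sum_k\beta_kG_k(x)\ge\Psi(x)\ \text{ for all }x\in[\varepsilon,1]\Big\}.\tag{5}$$

**Theorem 2.** *There is a function $\omega(\varepsilon,\delta)$, tending to zero as $\max(\varepsilon,\delta)\to0$, such that for all classes, reputations, loads and prices,*

$$(1-\omega(\varepsilon,\delta))\,\mathcal L(\varepsilon)\le C^*(\varepsilon)\le\rho^{-3}\mathcal L(\varepsilon).$$

*The upper bound is approached by the scheme of Sections IV and V.*

The next result applies to the general model, with task-dependent skills that need not be weak.

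**Theorem 3.** *Let $0<\delta<1$. Every allocation with profile $\alpha$ and every decision rule satisfy*

$$P_e\ge\tfrac18\,\Delta(8\alpha/\rho).$$

*For every $\zeta>0$, the scheme of Sections IV and V, with profile at most $\alpha$, achieves*

$$P_e\le\Delta(\rho^3\alpha/2)/\ln2+\zeta .$$

Both theorems are proved in Appendix E. Suppose some profile in $\mathcal P$ allows error $\varepsilon$. By Theorem 3, minimizing $\Delta(8\alpha/\rho)$ over $\mathcal P$ and hiring $16/\rho^4$ times the minimizer gives error at most $12\varepsilon+\zeta$.

## IV. Allocation Strategy

Fix a window $d\ge2$ and put $L=\lceil d/\delta^2\rceil$.

1. Set aside $\max_kr_k$ tasks of each type as *seeds*. Split the other tasks into layers $1,\dots,L$ of equal composition, ignoring $O(1)$ leftovers.
2. For each position $\ell=1,\dots,L+d-1$ and job $b$, hire $\lfloor\rho\alpha_bT/L\rfloor$ workers.
3. Each slot of a worker at position $\ell$ independently draws a uniform index $i\in\{\ell-d+1,\dots,\ell\}$. If $1\le i\le L$, it receives a random task of its type from layer $i$. Otherwise it receives a random seed of its type. Tasks are drawn without repetition within a worker.

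The profile is at most $\alpha$, because $\rho(L+d-1)/L\le1$. No task solution needs to be known in advance.

## V. Decision Algorithm

Seeds are decided by majority and then frozen. The other tasks are decided by $s$ rounds of sum-product message passing, started from zero means. Given incoming means $M_l$ for her tasks, a worker with answers $a_l$ sends through slot $i$ the predicted skill

$$V_i=\frac{\mathbb E\big[\theta_i\prod_{l\ne i}(1+\theta_la_lM_l)\big]}{\mathbb E\big[\prod_{l\ne i}(1+\theta_la_lM_l)\big]}.$$

A task sends the mean $\tanh\sum\operatorname{artanh}(aV)$, where the sum is over its other workers. Its decision is the sign of the sum over all its workers. For task-independent skills, this is the algorithm of [1] with the true class priors. Its running time is linear in $T$.

For the analysis, we also give each task an independent observation $\sqrt\sigma\,\tau_t+N_t$, which the algorithm includes in its messages. The real system has $\sigma=0$. Define

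$$U_\sigma(y)=\sum_j\nu_j\Big[\frac{\Psi(\rho y_j)}\rho-\frac{\sigma y_j}2\Big]-\rho^2J_\alpha(y),\qquad y_j\in[0,1].\tag{6}$$

Let $\hat y(\sigma)$ be the largest value of $\sum_j\nu_jy_j$ among the maximizers of $U_\sigma$.

**Proposition 5.1.** *Let $T\to\infty$, then $s\to\infty$, then $d\to\infty$. In the upper limit, the average mean square error of the task means is at most $\hat y(\sigma)$, and $P_e\le\hat y(\sigma)/2$.*

The proof is in Appendix C.

## VI. Results

This section applies Theorem 2. Write $\Lambda=\ln(1/\varepsilon)$. Here $o(1)$ refers to $\varepsilon,\delta\to0$, and the examples have unit prices.

### A. Scenario 1: one class

The optimal number of answers per task is

$$(1+o(1))\max_{\varepsilon\le x\le1}\frac{\Psi(x)}{G(x)} .$$

For a known skill $\theta$, we have $G(x)=x\,g(\theta)$, and the cost is $(2+o(1))\Lambda/\theta^2$.

### B. Scenario 2: rare experts

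Let a fraction $f$ of a class have skill $\delta$, and let the rest be spammers. Fix $x_1\in(0,1)$, and let $f\to0$ with $(1-x_1)\,r\,g(\delta)\sim\ln(1/f)$. This limit is taken first.

In (2), $V=\delta P$, where $P$ is the posterior probability of being an expert. For an expert, the law of large numbers gives $P\to1$ if $x<x_1$ and $P\to0$ if $x>x_1$. Since $g(v)/v^2$ is increasing,

$$f\,\mathbb E[g(\delta P)\mid\text{expert}]\le\mathbb E\,g(\delta P)\le g(\delta)\,\mathbb EP^2=f\,g(\delta)\,\mathbb E[P\mid\text{expert}].$$

Hence $G(x)/(fg(\delta))\to\min(x,x_1)$ uniformly in $x$, and the optimal cost is

$$\frac{1+o(1)}{f\,g(\delta)}\max\Big\{\Lambda,\ \frac{\ln2}{x_1}\Big\}.\tag{7}$$

The first term is the cost of reliability, and the second is the cost of recognizing the experts. Once $x_1\ge(\ln2)/\Lambda$, recognition is free to leading order. This needs a load of about $2\delta^{-2}\ln(1/f)$, whereas the guarantee of [2] needs a load of order $\delta^{-2}/f$.

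A class of known skill $2f\delta$ has a better average error probability, so the greedy rule of [1] prefers it. For $x_1\ge(\ln2)/\Lambda$, it costs about $1/(4f)$ times more.

### C. Scenario 3: hiring by rank

With unlimited supply, any rule that ranks classes and hires from the top uses a single class.

**Proposition 6.1.** *The worst-case ratio between the best single-class cost and $C^*(\varepsilon)$ lies between $(\frac12-o(1))\Lambda/\ln\Lambda$ and $(1+o(1))\Lambda/\ln\Lambda$.*

*Proof.* For the upper bound, put $x_0=1/\Lambda$. By (5), some class has $G_k(x_0)/c_k\ge\Psi(x_0)/\mathcal L$. Since $G_k$ is concave and nondecreasing, $G_k(x)\ge G_k(x_0)\min(1,x/x_0)$. The value of (5) for this class alone is thus at most

$$\frac{\mathcal L}{\Psi(x_0)}\max\Big\{x_0\frac{\Psi(\varepsilon)}\varepsilon,\ \ln2\Big\}=(1+o(1))\frac{\Lambda}{\ln\Lambda}\,\mathcal L .$$

For the lower bound, take the class of Scenario 2 with $x_1=(\ln2)/\Lambda^2$, and put $a=fg(\delta)/\Lambda$. Add a class of known skill $\theta$ with $g(\theta)=a$. Each class alone costs $(1+o(1))\Lambda/a$.

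Together they are much cheaper. Buying $(1+o(1))/a$ answers per task from the first class satisfies (5) for $x\le x_1$. Buying $\Psi(x_1)/(ax_1)=(2+o(1))(\ln\Lambda)/a$ answers from the second satisfies it for $x\ge x_1$. ∎

In this example, the predictable workers solve the tasks just well enough for the experts to be recognized.

### D. Scenario 4: coarse reputations

Both $G_k(x)/x$ and $\Psi(x)/x$ are nonincreasing. Fix $\eta\in(0,1]$, and impose (5) only where $\Psi(x)/x=(1+\eta)^i\ln2$ for an integer $i\ge0$. Multiplying a solution by $1+\eta$ makes it feasible everywhere.

Therefore $O(\eta^{-1}\ln\Lambda)$ values of each information curve, each known to relative precision $\eta$, determine the optimal cost within a factor $1+O(\eta)+o(1)$.

## VII. Concluding Remarks

For weak workers, we have solved the one-shot allocation problem with statistically known reputations, and its minimum-cost dual for identical tasks. The results show that:

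- only the profile needs to be optimized, since one random construction is asymptotically as good as any graph;
- the value of a reputation is its information curve, and the curves of different workers add;
- message passing reaches the optimal cost on a suitably designed allocation.

Exactness is proved only as $\delta\to0$, and for the error probability also as $\varepsilon\to0$. For stronger workers we obtain constant factors, and perfect workers are excluded. The number of tasks that the coupled allocation needs has not been quantified and may be very large.

## Appendix A: Comparison with Gaussian observations

We use the following result [11], [12].

**Fact G.** *Let $X$ be a bounded random vector, and let $Y_i=\sqrt{s_i}X_i+N_i$ with independent standard Gaussians $N_i$. For $s\ge0$,*

$$\partial_iI(X;Y)=\tfrac12\mathbb E\operatorname{Var}(X_i\mid Y),\qquad\partial_i\partial_lI(X;Y)=-\tfrac12\mathbb E\big[\operatorname{Cov}(X_i,X_l\mid Y)^2\big].$$

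By the Schur product theorem, $I(X;Y)$ is jointly concave in $s$.

Consider two channels with input $\xi\in[-\delta,\delta]$. The channel $\mathsf B_\kappa$ outputs a sign of mean $\xi$ with probability $\kappa$, and an erasure otherwise. The channel $\mathsf G_\lambda$ outputs $\sqrt\lambda\,\xi+N$. Let $D$ denote relative entropy.

**Lemma 1.** *Let $\delta\le1/4$ and $\kappa\le1$.*

*(a) If $\lambda=\kappa/(1-2\delta^2)$, then $D(\mathsf B_\kappa P\|\mathsf B_\kappa Q)\le D(\mathsf G_\lambda P\|\mathsf G_\lambda Q)$ for all laws $P,Q$ on $[-\delta,\delta]$.*

*(b) If $\lambda=e^{-\delta^2}\kappa$, $P$ is supported on $[0,\delta]$, and $Q$ is the point mass at zero, then the reverse inequality holds.*

*Proof.* (a) Let $v$ be the difference of the means of $P$ and $Q$. The left side is $\kappa$ times a Bregman divergence of $g$, so it is at most $\kappa v^2/(2\rho)$.

By Hoeffding's lemma, $\mathsf G_\lambda Q$ is sub-Gaussian with variance proxy $1+\lambda\delta^2$. The Donsker–Varadhan inequality with linear test functions then bounds the right side below by

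$$\frac{\lambda v^2}{2(1+\lambda\delta^2)}=\frac{\kappa v^2}{2(1-2\delta^2+\kappa\delta^2)}\ge\frac{\kappa v^2}{2\rho}.$$

(b) Let $v$ be the mean of $P$, and let $\hat\xi$ be the posterior mean given the Gaussian output $Y$. Put

$$k(\lambda)=D(\mathsf G_\lambda P\|\mathsf G_\lambda Q)=\tfrac\lambda2\mathbb E\xi^2-I(\xi;Y).$$

Fact G gives $k'=\frac12\mathbb E\hat\xi^2$ and $k''=\frac12\mathbb E[\operatorname{Var}(\xi\mid Y)^2]$. Because $0\le\xi\le\delta$, we have $\operatorname{Var}(\xi\mid Y)\le\delta\hat\xi$, and so $k''\le\delta^2k'$. Therefore $k(\lambda)\le\lambda e^{\delta^2}v^2/2\le\kappa g(v)$, which is the divergence for $\mathsf B_\kappa$. ∎

We apply the lemma one slot at a time, conditionally on the outputs $Y'$ of all other slots.

First, if $O$ is the output of the slot, then $I(\tau;O\mid Y')$ is an average of output divergences with $P=\mathrm{law}(\xi\mid\tau,Y')$ and $Q=\mathrm{law}(\xi\mid Y')$. Thus:

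$$\text{replacing }\mathsf B_\kappa\text{ by }\mathsf G_{\kappa/(1-2\delta^2)}\text{ cannot decrease the information about }\tau.\tag{8}$$

Second, write $F_w$ for the function (1) of worker $w$. Then $F_w(u)$ is the divergence between the outputs of the channels $\mathsf B_{u_i}$ on input $\theta$ and on input zero. Define $F_w^G(s)$ in the same way, using the channels $\mathsf G_{s_i}$. By the chain rule, slot $i$ contributes an average of divergences with $P=\mathrm{law}(\theta_i\mid Y')$ and $Q$ the point mass at zero. Hence, when all $s_i\le e^{-\delta^2}$,

$$F_w\big((1-2\delta^2)s\big)\le F_w^G(s)\le F_w\big(e^{\delta^2}s\big).\tag{9}$$

## Appendix B: Proof of Theorem 1(a)

In this appendix, vectors $x$ and $u$ have one coordinate per task, and each slot uses the coordinate of its task.

**Lemma 2.** *Delete each answer to task $t$ independently with probability $x_t$. Let $A'$ be the remaining answers together with the deletion pattern. For every set $\mathcal S$ of tasks,*

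$$H(\tau_{\mathcal S}\mid A,\tau_{\mathcal S^c})\ge H(\tau_{\mathcal S}\mid A',\tau_{\mathcal S^c})-\sum_wJ_w(x).$$

*Proof.* Let $A''$ be the deleted answers. The second entropy exceeds the first by

$$H(A''\mid A',\tau_{\mathcal S^c})-H(A''\mid A',\tau).$$

The first term is at most $\ln2$ times the expected number of deletions. The second equals $\sum_w[H(z_w)-\mathbb EH(z_{w,R})]$, where $R$ is the set of retained slots. Now use (1). ∎

**Lemma 3.** *For every assignment $e$, with task $t(e)$ and skill $\theta_e$, let $Y_e=\sqrt\lambda\,\tau_{t(e)}\theta_e+N_e$. On every allocation graph, and for every $u\in[0,1]^T$,*

$$H(\tau\mid Y)\ge\sum_t\Psi(u_t)-\sum_w\big[F_w^G(\lambda\mathbf 1)-F_w^G(\lambda(\mathbf 1-u))\big].$$

*Proof.* By continuity we may assume $u_t>0$. Put $\gamma_t=\mathrm{snr}(u_t)$ and $u_e=u_{t(e)}$.

Apply Fact G to the vector with three groups of coordinates: all $\tau_{t(e)}\theta_e$, all $\tau_t$, and all $\theta_e$. Let $\mathcal I$ be its mutual information, as a function of the three groups of signal-to-noise ratios. We bound $\mathcal I(\lambda\mathbf 1,0,0)$ by the tangent plane at

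$$s^0=\big(0,\ (\gamma_t)_t,\ (\lambda(1-u_e))_e\big).$$

At $s^0$, all tasks and workers are observed independently of each other. Let $q_e=\mathbb E\theta_e^2$, and let $n_e$ be the mean square of the posterior mean of $\theta_e$ at $s^0$. The mean square errors of the three groups are then $q_e-(1-u_e)n_e$, $u_t$, and $q_e-n_e$. Concavity gives

$$\begin{aligned}\mathcal I(\lambda\mathbf 1,0,0)&\le\mathcal I(s^0)+\frac\lambda2\sum_e\big[q_e-(1-u_e)n_e-(1-u_e)(q_e-n_e)\big]-\frac12\sum_t\gamma_tu_t\\&=\mathcal I(s^0)+\frac\lambda2\sum_eu_eq_e-\frac12\sum_t\gamma_tu_t .\end{aligned}$$

Observing the skills of worker $w$ at ratios $s$ gives information $\frac12\sum_{e\in w}s_eq_e-F_w^G(s)$. Therefore

$$\mathcal I(s^0)=\sum_t[\ln2-H_G(\gamma_t)]+\frac\lambda2\sum_e(1-u_e)q_e-\sum_wF_w^G(\lambda(\mathbf 1-u)),$$

$$I(\theta;Y\mid\tau)=\frac\lambda2\sum_eq_e-\sum_wF_w^G(\lambda\mathbf 1).$$

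Substitute these into $I(\tau;Y)=\mathcal I(\lambda\mathbf 1,0,0)-I(\theta;Y\mid\tau)$. The terms in $q_e$ cancel, and (3) gives the claim. ∎

*From Gaussian to binary answers.* The function $F_w$ can grow exponentially with the load, so the rescaling in (9) may change it by a large factor. We make room by first deleting a fraction $\delta$ of the answers.

Suppose all $x_t\ge\delta$. Define $u$ and $\lambda$ by

$$1-x_t=(1-\delta)(1-u_t),\qquad\lambda=\frac{1-\delta}{1-2\delta^2}.$$

For $\delta\le1/4$ we have $e^{\delta^2}\lambda\le1-\delta+4\delta^2\le1$. Apply Lemma 2 with deletion probability $\delta$, then (8), Lemma 3 and (9). This gives

$$H(\tau\mid A)\ge\sum_t\Psi(u_t)-\sum_w\Big[F_w(\mathbf 1)-F_w((1-\delta)\mathbf 1)+F_w((1-\delta+4\delta^2)\mathbf 1)-F_w(\mathbf 1-x)\Big].$$

By convexity along the diagonal,

$$F_w((1-\delta+4\delta^2)\mathbf 1)-F_w((1-\delta)\mathbf 1)\le4\delta\,J_w(\delta\mathbf 1)\le4\delta\,J_w(x).$$

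Hence

$$H(\tau\mid A)\ge\sum_t\Psi(u_t)-(1+4\delta)\sum_wJ_w(x).\tag{10}$$

Inequality (10) remains true if some tasks instead have $x_t=u_t=0$. To see this, reveal the solutions of those tasks and condition on their answers. Workers remain independent, with skills in $[0,\delta]$, so (10) applies to the remaining tasks. By the chain rule, the conditional information curves average to $J_w(x)$.

Finally, let $x$ attain (4), so that $J_\alpha(x)\le\ln2$. Set its coordinates below $\delta$ to zero, which cannot increase $J_\alpha$. In every coordinate, $u_j$ is at least the original $x_j$ minus $\delta$. By subadditivity, $\Psi(u_j)\ge\Psi(x_j)-\Psi(\delta)$. Then (10) gives

$$\tfrac1TH(\tau\mid A)\ge\Delta(\alpha)-\Psi(\delta)-4\delta\ln2\ge\Delta(\alpha)-\delta\big(4+\ln(1/\delta)\big).\qquad∎$$

## Appendix C: Proof of Proposition 5.1

*Reduction to a tree.* Suppose some type-$j$ slot in the profile has positive mean skill. Then each type-$j$ seed receives $\Theta(T)$ answers from distinct workers, with positive average bias, and majority is correct with probability $1-o(1)$. Otherwise all type-$j$ skills vanish, and these seeds affect no message. We may thus treat the seeds as known.

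As $T\to\infty$, the neighborhood of a task, cut at the seeds, converges to a Poisson tree. On this tree the algorithm computes exact posterior means [18]. A type-$j$ task in layer $i$ has a Poisson number of workers, of mean $\rho\alpha_b/(d\nu_j)$, for each job $b$, each type-$j$ slot of $b$, and each position $\ell\in\{i,\dots,i+d-1\}$.

Let $x_{ij}^{(s)}$ be its mean square error after $s$ rounds. Put

$$y_{ij}^{(s)}=\min(1,x_{ij}^{(s)}/\rho),\qquad \bar y_\ell=\frac1d\sum_{i=\ell-d+1}^{\ell}y_i,$$

with $y_i=0$ outside layers $1,\dots,L$.

We use one consequence of Bayes' rule. If a sign of conditional mean $m\xi$ is observed, with $m$ known, then the mean square of the posterior mean of any bounded variable $X$ increases by

$$\operatorname{Cov}(X,\xi)^2\,\frac{m^2}{1-m^2(\mathbb E\xi)^2}.\tag{11}$$

*Worker step.* A slot $l$ with incoming mean $M$ provides a sign of mean $|M|\theta_l$, where $\mathbb EM^2=1-x$ for the relevant layer and type. For $|v|\le\delta$ and $y=\min(1,x/\rho)$, Jensen's inequality gives

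$$\mathbb E\frac{M^2}{1-M^2v^2}\ge\frac{1-x}{1-(1-x)v^2}\ge\frac{1-y}{1-v^2}.$$

Apply (11) conditionally on the other slots. It shows that replacing this observation by $z_l$, erased with probability $y$, cannot increase the mean square of an outgoing message $V$.

Replace all slots in turn. By (2), a worker at position $\ell$ sends through slot $e$ a message with

$$\mathbb EV^2\ge2\rho\,\partial_eF_b(\mathbf 1-\bar y_\ell).$$

*Task step.* A task sees a Poisson collection of signs of mean $V\tau$. Let $\gamma$ be the expected sum of their $V^2$. Its mean square error is at most $\mathrm{mmse}(\sigma+\gamma)$.

To see this, multiply the Poisson intensity by $a\in[0,1]$, and set the Gaussian ratio to $\sigma+(1-a)\gamma$. Let $M$ be the posterior mean. By (11), the Poisson part contributes at most $-\gamma\,\mathbb E(1-M^2)^2$ to the derivative of the error in $a$. By Fact G, the Gaussian part contributes $\gamma\,\mathbb E(1-M^2)^2$. So the error is nonincreasing in $a$.

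Combining the two steps gives

$$y_{ij}^{(s+1)}\le\phi\Big(\sigma+\frac1d\sum_{\ell=i}^{i+d-1}\Gamma_j(\bar y_\ell^{(s)})\Big),\quad\phi=\min\Big(1,\frac{\mathrm{mmse}}\rho\Big),\quad\Gamma_j=\frac{2\rho^2}{\nu_j}\partial_jJ_\alpha.\tag{12}$$

The right side is nondecreasing in $y^{(s)}$.

*Propagation along the layers.* Let $y^*$ maximize $U_\sigma$. We have

$$\partial_jU_\sigma(y)=\frac{\nu_j}2\big[\mathrm{snr}(\rho y_j)-\sigma-\Gamma_j(y)\big].$$

The optimality conditions therefore give $y_j^*=\phi(\sigma+\Gamma_j(y^*))$, including when $y_j^*=1$.

Run (12) with equality on all $i\ge1$, starting from $v_i=\mathbf 1$ and holding $v_i=y^*$ for $i\le0$. By induction, the iterates dominate both $y^{(s)}$ and $y^*$. They are also nondecreasing in $i$ and nonincreasing in $s$. Their limit $(v_i)$ is a fixed point, and it increases in $i$ to some $v_\infty$.

Since $\nabla J_\alpha$ is nonincreasing,

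$$\rho^2[J_\alpha(\bar v_\ell)-J_\alpha(\bar v_{\ell-1})]\le\frac12\sum_j\nu_j\Gamma_j(\bar v_{\ell-1})\,(\bar v_{\ell j}-\bar v_{\ell-1,j}).$$

Sum over $\ell\ge1$ and rearrange the nonnegative terms:

$$\rho^2[J_\alpha(v_\infty)-J_\alpha(y^*)]\le\frac12\sum_j\nu_j\sum_{i\ge1}(v_{ij}-v_{i-1,j})\,\frac1d\sum_{\ell=i}^{i+d-1}\Gamma_j(\bar v_{\ell-1}).$$

Shifting the last average by one position changes it by at most $\Gamma_j(0)/d$. By the fixed-point equation, the shifted average is at most $\mathrm{snr}(\rho v_{ij})-\sigma$. Because $\mathrm{snr}$ is decreasing,

$$\sum_{i\ge1}(v_{ij}-v_{i-1,j})\,\mathrm{snr}(\rho v_{ij})\le\int_{y_j^*}^{v_{\infty j}}\mathrm{snr}(\rho u)\,du .$$

Comparing with (6), we obtain

$$U_\sigma(v_\infty)\ge U_\sigma(y^*)-\frac1{2d}\sum_j\nu_j\Gamma_j(0).$$

As $d\to\infty$, every limit point of $v_\infty$ therefore maximizes $U_\sigma$. Since $\limsup_sx_{ij}^{(s)}\le v_{\infty j}$, the bound on the mean square error follows. On the tree, the error probability is $\frac12\mathbb E(1-|M|)\le\frac12\mathbb E(1-M^2)$, which gives the bound on $P_e$. ∎

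## Appendix D: Proof of Theorem 1(b)

By Fact G, $H(\tau\mid A)/T$ is half the integral over $\sigma\ge0$ of the average minimum mean square error of $\tau_t$, given $A$ and the Gaussian observations. This error is at most that of the algorithm. It is also at most the integrable function $\mathrm{mmse}(\sigma)$. Proposition 5.1 and the reverse Fatou lemma give

$$\limsup_{d\to\infty}\limsup_{T\to\infty}\tfrac1TH(\tau\mid A)\le\tfrac12\int_0^\infty\hat y(\sigma)\,d\sigma .$$

The function $\sigma\mapsto\max U_\sigma$ is convex, has subgradient $-\hat y(\sigma)/2$, and tends to zero as $\sigma\to\infty$. The right side therefore equals $\max U_0$.

At a maximizer $y$ we have $U_0(y)\ge0$, so $J_\alpha(y)\le\rho^{-3}\ln2$. For $\delta\le1/4$,

$$U_0(y)\le\Delta(\alpha)+(\rho^{-1}-1)\ln2+(1-\rho^2)\rho^{-3}\ln2\le\Delta(\alpha)+2.5\,\delta^2 .$$

A large enough $d$ gives the claim. ∎

## Appendix E: Proofs of Theorems 2 and 3

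*Achievability.* For Theorem 2, let $\beta$ solve (5). Hire full-load workers so that $J_\alpha=(1+\zeta)\rho^{-3}\sum_k\beta_kG_k$, with $\zeta>0$. Then $U_0(y)<0=U_0(0)$ for all $y\ge\varepsilon$. Hence $\hat y(0)<\varepsilon$, and Proposition 5.1 applies.

For Theorem 3, a maximizer $y$ of $U_0$ satisfies $\rho^3J_\alpha(y)\le\sum_j\nu_j\Psi(y_j)$. Therefore

$$\Delta(\rho^3\alpha/2)\ge\tfrac12\sum_j\nu_j\Psi(y_j)\ge\tfrac{\ln2}2\sum_j\nu_jy_j ,$$

and Proposition 5.1 applies again.

*A bound common to both converses.* In Lemma 2, delete answers to type-$j$ tasks with probability $x_j$. Let $h_t$ be the entropy of $\tau_t$ given $A'$, all other solutions, and all answers to $t$. By the chain rule,

$$H(\tau_{\mathcal S}\mid A',\tau_{\mathcal S^c})\ge\sum_{t\in\mathcal S}h_t .$$

Let $\bar h_j$ and $\varepsilon_j$ be the averages of $h_t$ and of the error probability over type $j$. Lemma 2 and Fano's inequality give, for every set $\mathcal S$ of types,

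$$\sum_{j\in\mathcal S}\nu_j\big[\bar h_j-H_b(\varepsilon_j)\big]\le J_\alpha(x).\tag{13}$$

Under the conditioning that defines $h_t$, task $t$ sees independent signs of mean $V_w\tau_t$, with $V_w$ as in (2). The average of $\sum_w\mathbb EV_w^2$ over type $j$ is at most $2\,\partial_jJ_\alpha(x)/\nu_j$.

For $\delta\le1/4$, (8) and the convexity of $H_G$ then give

$$\bar h_j\ge H_G\Big(\frac{2\,\partial_jJ_\alpha(x)}{(1-2\delta^2)\,\nu_j}\Big).\tag{14}$$

For any $\delta<1$, use $H_b(p)\ge4p(1-p)\ln2$ and Jensen's inequality. Given the $V_w$, the entropy is at least $\ln2$ times the squared Bhattacharyya coefficient $\prod_w(1-V_w^2)$. This product is at least $\exp(-\sum_wV_w^2/\rho)$, so

$$\bar h_j\ge\ln2\cdot\exp\Big(-\frac{2\,\partial_jJ_\alpha(x)}{\rho\,\nu_j}\Big).\tag{15}$$

*Converse of Theorem 2.* Take an allocation with $P_e\le\varepsilon$ that buys $\beta_k$ answers per task from class $k$. By (2), $J_b/n_b$ is nondecreasing in the load, so $J_\alpha\le\sum_k\beta_kG_k$. It suffices to show that $J_\alpha(x)\ge(1-o(1))\Psi(x)$ uniformly on $[\varepsilon,1]$. Put $x_0=\sqrt{\max(\varepsilon,\delta)}$.

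For $x\ge x_0$, Theorem 1(a) and Fano's inequality give

$$J_\alpha(x)\ge\Psi(x)-H_b(\varepsilon)-\delta\big(4+\ln(1/\delta)\big).$$

The subtracted terms are $o(x_0)$, while $\Psi(x)\ge x_0\ln2$.

For $\varepsilon\le x\le x_0$, we may assume $J_\alpha(x)\le\Psi(x)$. Concavity gives $J_\alpha'(x)\le J_\alpha(x)/x$. By (13) and (14),

$$H_G\Big(\frac{2J_\alpha(x)}{(1-2\delta^2)\,x}\Big)\le H_b(\varepsilon)+\Psi(x)\le2x\ln(e/x).$$

Since $H_G(\gamma)=e^{-(1+o(1))\gamma/2}$, it follows that

$$J_\alpha(x)\ge(1-o(1))\,x\ln(1/x)=(1-o(1))\Psi(x).$$

All error terms depend only on $\varepsilon$ and $\delta$. ∎

*Converse of Theorem 3.* Put $\varphi(x)=x\ln(e/x)\ge\Psi(x)$ and $\lambda=8/\rho$. Let $x$ maximize $\sum_j\nu_j\varphi(x_j)-\lambda J_\alpha(x)$. The optimality conditions give $x_j=\exp(-\lambda\,\partial_jJ_\alpha(x)/\nu_j)$, so (15) becomes $\bar h_j\ge x_j^{1/4}\ln2$.

Let $\mathcal S=\{j:x_j^{1/4}\ge\frac52\sqrt{\varepsilon_j}\}$. Using $H_b(p)\le2\sqrt p\,\ln2$ in (13), we get

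$$\lambda J_\alpha(x)\ge\frac{8\ln2}5\sum_{j\in\mathcal S}\nu_jx_j^{1/4}\ge\sum_{j\in\mathcal S}\nu_j\varphi(x_j),$$

because $\varphi(x)\le\frac43e^{-1/4}x^{1/4}$ and $\frac43e^{-1/4}<\frac85\ln2$.

For $j\notin\mathcal S$, we have $\varphi(x_j)\le2e^{-1/2}\sqrt{x_j}\le8\varepsilon_j$. Hence

$$\Delta(\lambda\alpha)\le\sum_j\nu_j\varphi(x_j)-\lambda J_\alpha(x)\le8P_e.\qquad∎$$

## References

[1] A. Tarable, A. Nordio, E. Leonardi, M. Ajmone Marsan, "The importance of worker reputation information in microtask-based crowd work systems," arXiv:1605.08261.

[2] D. Karger, S. Oh, D. Shah, "Budget-optimal task allocation for reliable crowdsourcing systems," *Operations Research*, 2014.

[3] C.-J. Ho, S. Jabbari, J. W. Vaughan, "Adaptive task assignment for crowdsourced classification," *ICML*, 2013.

[4] C. Gao, Y. Lu, D. Zhou, "Exact exponent in optimal rates for crowdsourcing," arXiv:1605.07696.

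[5] Q. Liu, J. Peng, A. Ihler, "Variational inference for crowdsourcing," *NIPS*, 2012.

[6] J. Ok, S. Oh, J. Shin, Y. Yi, "Optimal inference in crowdsourced classification via belief propagation," arXiv:1602.03619.

[7] C. Schmidt, L. Zdeborová, "Dense limit of the Dawid–Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms," arXiv:1803.04924.

[8] L. Miolane, "Fundamental limits of low-rank matrix estimation: the non-symmetric case," arXiv:1702.00473.

[9] F. Krzakala, J. Xu, L. Zdeborová, "Mutual information in rank-one matrix estimation," arXiv:1603.08447.

[10] J. Behne, G. Reeves, "Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity," *AISTATS*, 2022.

[11] D. Guo, S. Shamai, S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[12] M. Payaró, D. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

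[13] H.-B. Chen, J.-C. Mourrat, J. Xia, "Statistical inference of finite-rank tensors," *Annales Henri Lebesgue*, 2022.

[14] J. Körner, K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, 1977.

[15] S. Kudekar, T. Richardson, R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," arXiv:1201.2999.

[16] S. Kumar, A. Young, N. Macris, H. Pfister, "Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels," arXiv:1309.7543.

[17] J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, L. Zdeborová, "Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula," *NIPS*, 2016.

[18] T. Richardson, R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.
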